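# Stochastic Inputs and Arbitrary Adversarial Outputs: Learnability and the Product of the VC and Littlestone Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lazaric and Munos showed that adversarial binary labels do not affect learnability when the inputs are i.i.d., and asked how far this extends. We study their general protocol, in which predictions range over an arbitrary set. For each round, the adversary fixes in advance a rule that maps the input to a bounded loss function. For every family of losses closed under $\ell\mapsto1-\ell$, we prove that a hypothesis space is learnable if and only if it is learnable in two extreme cases: the fully stochastic one, and the fully adversarial one with the input held constant. For arbitrary $\{0,1\}$-valued losses we obtain regret $\widetilde O(\sqrt{dLn})$ without knowing the input distribution. Here $d$ is the VC-dimension of the loss class and $L$ is its largest Littlestone dimension at a single input. The product $dL$ is necessary. For real-valued losses whose two dimensions grow as $\gamma^{-p}$ and $\gamma^{-q}$, with $q\ge2$, the optimal regret exponent is $1-1/(p+q)$. A second reduction needs no uniform convergence. It shows that multiclass problems with any label set are learnable in this protocol exactly when they are PAC learnable.

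*Key words:* Online Learning, Hybrid Stochastic-Adversarial Learning, Learnability

## 1. Introduction

**Motivation and relevance.** Consider a service that predicts whether a user will buy an item. Users come from a stable population. The items on offer, and the tastes of the users, change arbitrarily. A prediction for a user is then a whole function on items, and the adversary decides where this function is evaluated.

Three natural approaches fail on this problem.

- Treating the user as adversarial fails, because a single threshold on a real attribute of the user makes the Littlestone dimension infinite.
- Running one online learner per user fails, because no user need appear twice.
- Building a finite grid of hypotheses from past data, as Lazaric & Munos (2012) do, fails too. Two hypotheses that agree on all past data may disagree on the next item for every user.

We show that the problem is nevertheless learnable whenever its stochastic version and its single-user version are.

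**Definition of the general problem.** Let $\mathcal X$ be a set of inputs, $\mathcal Y$ a set of predictions, $\mathcal L$ a family of losses $\ell:\mathcal Y\to[0,1]$, and $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ a nonempty hypothesis space. Play follows Figure 1, and the regret is

$$R_n=\sum_{t=1}^n\ell_t(\widehat y_t)-\inf_{h\in\mathcal H}\sum_{t=1}^n\ell_t(h(x_t)).$$

> The adversary secretly fixes a distribution $P$ and rules $g_1,\dots,g_n:\mathcal X\to\mathcal L$.
>
> **for** $t=1,\dots,n$ **do**
> 1. An independent input $x_t\sim P$ is revealed.
> 2. The learner predicts $\widehat y_t\in\mathcal Y$, possibly at random.
> 3. The loss function $\ell_t=g_t(x_t)$ is revealed, and the learner pays $\ell_t(\widehat y_t)$.

*Figure 1: The hybrid protocol. The learner sees each rule at one point only.*

Lazaric and Munos likewise fix the losses in advance in their analysis. Proposition 1 shows that our results need this assumption.

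**Results so far.** Lazaric & Munos (2012) obtain regret $O(\sqrt{dn\log n})$ for binary classification. They extend the bound to finitely many labels and to scalar regression. Their first open question asks for the most general online setting that has the same learnability as the stochastic one. Later work treats general scalar classes (Rakhlin et al., 2011; Wu et al., 2023) and oracle efficiency (Wu et al., 2024; Buzaglo & Hazan, 2026).

These results concern predictions that can be discretized to finitely many values. With infinitely many labels, Raman et al. (2024) give a PAC learnable class that cannot be learned if the labels depend on the entire input sequence. They leave open the case of labels that depend only on the current input.

**Contributions.**

1. We bound the regret for arbitrary $\mathcal Y,\mathcal L,\mathcal H$ by a statistical dimension and a single-input sequential dimension (Theorem 1).
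2. We prove matching lower bounds (Theorem 2).
3. We characterize learnability for every loss family closed under complement (Theorem 3).
4. We show that hybrid and PAC learnability coincide for all $\mathcal H$ whenever the loss family itself has finite sequential dimension (Theorem 4).

**Outline.** Section 2 defines the two dimensions. Section 3 builds the forecaster, and Section 4 gives the lower bounds and the characterization. Section 5 removes uniform convergence and examines the assumptions. Sections 6 and 7 discuss related work and open questions.

## 2. The Problem

**Notation.** To avoid measurability questions, we take distributions of inputs and examples to have countable support. The proofs apply to general distributions whenever the objects involved are measurable. The horizon is known to the learner. The letters $C,C_1$ denote absolute constants, and $\widetilde O$ hides powers of $\log n$.

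A *mixture* is a finitely supported distribution on $\mathcal H$. For mixtures $\mu,\nu$, write

$$\mu(x,\ell)=\mathbb E_{h\sim\mu}\,\ell(h(x)),\qquad \|\mu-\nu\|_x=\sup_{\ell\in\mathcal L}|\mu(x,\ell)-\nu(x,\ell)|.$$

Learners randomize over finitely many predictions in each round. A learner is *proper* if, after seeing $x_t$, it draws $h_t$ from a mixture and predicts $h_t(x_t)$.

**Definition 1.** The space $\mathcal H$ is *hybrid learnable* if the minimax expected regret in Figure 1 is $o(n)$. It is *stochastically learnable* if this holds when the pairs $(x_t,\ell_t)$ are i.i.d. from an unknown distribution. It is *learnable at single inputs* if this holds when $P$ ranges over point masses.

A bound that holds for all sequences of rules also holds for randomly drawn ones. Drawing the values $g_t(x)$ independently produces any i.i.d. sequence of pairs. Hybrid learnability therefore implies the other two properties.

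**Definition 2.** For $\gamma>0$, let $d(\gamma)$ be the supremum of the integers $k$ for which there are triples $(x_i,\ell_i,r_i)_{i\le k}$ with the following property. For every $\epsilon\in\{\pm1\}^k$, some $h\in\mathcal H$ satisfies

$$\epsilon_i\big(\ell_i(h(x_i))-r_i\big)\ge\gamma\qquad(i\le k).$$

Define $L(\gamma)$ in the same way, except that all the $x_i$ must equal one fixed input, while $\ell_i$ and $r_i$ may depend on $\epsilon_1,\dots,\epsilon_{i-1}$. Finally, set

$$Q(a)=1+\sup_{\gamma\ge a}\gamma^2L(\gamma).$$

Thus $d(\gamma)$ is the fat-shattering dimension of the loss class, and $L(\gamma)$ is its largest sequential fat-shattering dimension at one input. For $\{0,1\}$-valued losses and $\gamma\le1/2$, they are the VC-dimension $d$ and the single-input Littlestone dimension $L$.

## 3. A Hybrid Stochastic-Adversarial Algorithm

Suppose first that the learner knew the past losses of the comparator. It could keep the set of hypotheses consistent with those losses and play the most uncertain mixture on that set. Uncertainty is measured by a potential at each input, averaged over an auxiliary sample.

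This mixture moves slowly at a typical input, because the potential is bounded. A later mixture is accurate for the current rule, by uniform convergence. The current mixture is therefore accurate as well. The actual learner guesses the comparator's losses recursively, and slow movement makes the guesses cheap.

Throughout this section, $\alpha\le1/8$ is a power of two with $L(\alpha/2)<\infty$. We write $\Gamma=\{\alpha,2\alpha,\dots,1\}$ and $G=|\Gamma|$.

### 3.1. A single input

We first recall the coding argument of Ben-David et al. (2009) and Rakhlin et al. (2015).

**Lemma 1.** *Fix $x$ and $\gamma\in\Gamma$. One can assign a code to every $h\in\mathcal H$ and every sequence $\ell_1,\dots,\ell_N$ so that:*

1. *for given $N$, the code takes at most $(2(N+1)/\gamma)^{L(\gamma/2)}$ values;*
2. *from the code and $\ell_1,\dots,\ell_i$, a fixed decoder computes a number within $\gamma$ of $\ell_i(h(x))$.*

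*Proof.* Encoder and decoder maintain a set $V\ni h$, initially $\mathcal H$. By its dimension we mean its sequential dimension at $x$ and scale $\gamma/2$. At step $i$, partition $V$ according to the interval $[s\gamma,(s+1)\gamma)$, $s\in\mathbb Z$, that contains the loss under $\ell_i$.

Two parts with nonadjacent intervals cannot both have the dimension of $V$, since their shattered trees could be joined under a new root. Hence the intervals of the parts of full dimension lie within $\gamma$ of some number $v$, which is the default output.

If $v$ errs by more than $\gamma$, the encoder records $i$ and the correct interval. The decoder then outputs an endpoint of that interval, and both replace $V$ by the corresponding part. Each record lowers the dimension, so there are at most $L(\gamma/2)$ records. Each takes at most $2N/\gamma$ values. □

We need to control both the mean loss of a mixture and its tail probabilities. Let $\rho_x(\mu,\nu)$ be the supremum, over $\ell\in\mathcal L$, $r\in[0,1]$ and $\gamma\in\Gamma$, of the two quantities

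$$\big(|\mu(x,\ell)-\nu(x,\ell)|-2\alpha\big)_+^2, \tag{1}$$

$$\gamma^2\Big(\mu\{h:|\ell(h(x))-r|>3\gamma\}-2\,\nu\{h:|\ell(h(x))-r|>\gamma\}\Big). \tag{2}$$

In particular,

$$\|\mu-\nu\|_x^2\le8\alpha^2+2\rho_x(\mu,\nu). \tag{3}$$

**Lemma 2.** *Let $A=1152\,G^2Q(\alpha/2)$ and $\Lambda=A\log(eA/\alpha^3)$. For every $x$ there is a function $W_x$ from mixtures to $[0,\Lambda]$ such that*

$$W_x\Big(\frac{\mu+\nu}2\Big)\ge\frac{W_x(\mu)+W_x(\nu)}2+\rho_x(\mu,\nu)-\alpha^2. \tag{4}$$

*Proof.* Consider finite binary trees labeled by mixtures, in which each internal node is the average of its two children. Descend from the root by fair coin tosses. At each internal node, collect $\rho_x(\text{left child},\text{right child})-\alpha^2$. Let $W_x(\mu)$ be the supremum of the expected total over trees with root $\mu$. The one-node tree gives $W_x\ge0$, and joining two trees gives (4). It remains to prove $W_x\le\Lambda$.

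Fix a tree. At each internal node, fix one of the expressions (1) and (2), together with its parameters. Since the tree is finite, it suffices to bound the total for each such choice. Let $N$ be the length of the random path and $s=\mathbb EN$. On reaching a leaf, draw $h$ from its mixture. Conditionally on visiting any given node, $h$ is distributed according to that node's mixture.

For $\gamma\in\Gamma$, let $c_\gamma$ be the code of $h$ along the losses attached to the path. Let $c_2$ be the empty code, decoded as $0$. The Shannon entropy of $N$ is at most $\log(e(s+1))$. Lemma 1 and Jensen's inequality therefore give

$$H(c_\gamma,c_{2\gamma})\le2\big(L(\gamma/2)+1\big)\log\frac{e(s+1)}\alpha .$$

For an internal node $\omega$, let $I_\gamma(\omega)$ be the mutual information between $(c_\gamma,c_{2\gamma})$ and the coin at $\omega$, given that $\omega$ is visited. By the chain rule,

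$$\mathbb E\sum_{\omega\text{ visited}}I_\gamma(\omega)\le H(c_\gamma,c_{2\gamma}). \tag{5}$$

Fix $\omega$, with children $\mu,\nu$ and loss $\ell$. Let $p,p'$ be the laws of $(c_\gamma,c_{2\gamma})$ given the two outcomes of its coin. Then $I_\gamma(\omega)$ is the average relative entropy of $p$ and $p'$ with respect to $(p+p')/2$. Relative entropy dominates the squared $\ell_2$ distance between square roots, so

$$\|\sqrt p-\sqrt{p'}\|_2^2\le4I_\gamma(\omega).$$

It follows that, for every event $E$,

$$\mathrm{TV}(p,p')\le2\sqrt{I_\gamma(\omega)},\qquad p(E)\le2p'(E)+8I_\gamma(\omega). \tag{6}$$

Let $v_\gamma$ be the decoded value at $\omega$. It is a function of $c_\gamma$ and lies within $\gamma$ of $\ell(h(x))$. Applying (6) to $E=\{|v_\gamma-r|>2\gamma\}$ bounds (2) by $8\gamma^2I_\gamma(\omega)$.

To bound (1), write $v_\alpha=\sum_{\gamma\in\Gamma}(v_\gamma-v_{2\gamma})$, where $|v_\gamma-v_{2\gamma}|\le3\gamma$. By (6),

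$$|\mu(x,\ell)-\nu(x,\ell)|\le2\alpha+12\sum_{\gamma\in\Gamma}\gamma\sqrt{I_\gamma(\omega)}.$$

By the Cauchy–Schwarz inequality, both (1) and (2) are thus at most $144G\sum_\gamma\gamma^2I_\gamma(\omega)$. Now use (5) and $\gamma^2(L(\gamma/2)+1)\le4Q(\alpha/2)$. The expected total is at most

$$A\log\frac{e(s+1)}\alpha-\alpha^2s.$$

This is largest when $s+1=A/\alpha^2$, and there it is at most $\Lambda$. □

### 3.2. Finitely many experts near a baseline

The next lemma is a second-order bound for the exponentially weighted forecaster (EWF), in the style of Cesa-Bianchi et al. (2007). The penalty appears on both sides, so the bound can be iterated.

**Lemma 3.** *Let $\lambda>0$. Suppose that in each round, after seeing $x_t$, a forecaster receives a baseline mixture $b_t$ and mixtures $m_t^1,\dots,m_t^N$. It can play mixtures $m_t$ such that, for every sequence of losses and every $i$,*

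$$\sum_t\Big[m_t(x_t,\ell_t)+\lambda\|m_t-b_t\|_{x_t}^2\Big]\le\sum_t\Big[m^i_t(x_t,\ell_t)+\tfrac32\lambda\|m^i_t-b_t\|_{x_t}^2\Big]+\frac{13\log N}\lambda .$$

*Proof.* Write $s_t^i=\|m_t^i-b_t\|_{x_t}$. Whenever $s_t^i>1/\lambda$, replace $m_t^i$ by $b_t$. This raises the loss by at most $s_t^i\le\lambda(s_t^i)^2$ and removes the penalty, so the right side does not increase. We may therefore assume $s_t^i\le1/\lambda$.

Run the EWF with rate $\eta=\lambda/13$ on the costs

$$c_t^i=m_t^i(x_t,\ell_t)-b_t(x_t,\ell_t)+\tfrac32\lambda(s_t^i)^2,$$

and play $m_t=\sum_iw_t^im_t^i$, where $w_t$ is its probability vector. Since $|c_t^i|\le\frac52s_t^i$, we have $|\eta c_t^i|\le1$ and $\eta(c_t^i)^2\le\frac12\lambda(s_t^i)^2$. The inequality $e^{-u}\le1-u+u^2$ for $|u|\le1$ gives

$$\sum_t\sum_jw_t^j\big(c_t^j-\eta(c_t^j)^2\big)\le\sum_tc_t^i+\frac{\log N}\eta .$$

Convexity of the squared norm completes the proof. □

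### 3.3. The recursive forecaster

**Parameters.** Let $K=2^J$ be the smallest power of two with $K\alpha^2\ge\Lambda$, and let $\theta=\alpha/(2J+2)$. Let $D\ge1$ be such that, on any $2n$ pairs $(x,\ell)$, the loss vectors of $\mathcal H$ have a $\theta$-cover in the maximum norm of size at most $e^D$. We assume for now that

$$KD\le n. \tag{7}$$

Set $k=\lceil D/\alpha\rceil$ and $\lambda_j=2^j/(\alpha K)$. Since $K\ge\alpha^{-2}$, we have $G\le J$, $D\le\alpha^2n$ and $k\le2\alpha n$.

**Auxiliary inputs.** In the first $k$ rounds the learner plays any hypothesis and stores the inputs $u_1,\dots,u_k$. For a nonempty $V\subseteq\mathcal H$ and an input $x$, let $\mu(V,x)$ be a mixture on $V$ that maximizes

$$\frac1{k+1}\Big(W_x(\mu)+\sum_{i=1}^kW_{u_i}(\mu)\Big) \tag{8}$$

to within $\alpha^2$. The choice is made as a function of $V$ and the *multiset* $\{x,u_1,\dots,u_k\}$. This symmetry replaces knowledge of $P$.

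**Blocks.** Split the remaining rounds into $K$ consecutive cells whose lengths differ by at most one. The *blocks* of level $j\in\{0,\dots,J\}$ are the $2^j$ dyadic groups of $K/2^j$ cells. Each has at most $2n/2^j$ rounds.

When a block $B$ of level $j$ ends, choose a $\theta$-cover $\mathcal C_B$ of the loss vectors on $B$, of size at most $e^D$, using only the data in $B$. For $c\in\mathcal C_B$, put

$$\mathcal H(B,c)=\{h\in\mathcal H:|\ell_t(h(x_t))-c_t|\le(2j+1)\theta\text{ for all }t\in B\}.$$

> **Algorithm 1.** The forecaster $\mathcal A(B,V)$, for a block $B$ of level $j$ and a nonempty set $V$.
>
> If $j=J$, play $\mu(V,x_t)$ in every round. Otherwise let $B',B''$ be the two halves of $B$.
> 1. On $B'$, follow $\mathcal A(B',V)$.
> 2. On $B''$, apply Lemma 3 with parameter $\lambda_j$ and baseline $\mu(V,x_t)$. The experts are the forecasters $\mathcal A(B'',V\cap\mathcal H(B',c))$, for all $c\in\mathcal C_{B'}$ that give a nonempty intersection.

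The learner runs $\mathcal A$ on the block of level $0$ with $V=\mathcal H$.

**The correct guesses.** Fix a deterministic comparator $h^*$. For each block $B$, choose $c_B\in\mathcal C_B$ within $\theta$ of the loss vector of $h^*$, again using only the data in $B$. For a cell boundary $\tau\in\{0,\dots,K\}$, decompose the first $\tau$ cells into maximal blocks. Let $V_\tau$ be the intersection of the corresponding sets $\mathcal H(B,c_B)$, with $V_0=\mathcal H$. These sets have three properties.

- **(V1)** $V_\tau$ contains $h^*$ and depends only on the first $\tau$ cells. In every round of those cells, each of its members has loss within $(2J+2)\theta=\alpha$ of that of $h^*$.
- **(V2)** $V_{\tau'}\subseteq V_\tau$ for $\tau'\ge\tau$. Indeed, each maximal block for $\tau$ lies in a maximal block for $\tau'$. If the inclusion is strict, the radius falls by at least $2\theta$, while the two centers differ by at most $2\theta$ on the smaller block.
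- **(V3)** If $B$ starts at $\tau$ and its second half starts at $\tau'$, then $V_{\tau'}=V_\tau\cap\mathcal H(B',c_{B'})$.

For a round $t>k$, let $\tau_j(t)$ be the start of its block of level $j$, and set $b_t^j=\mu(V_{\tau_j(t)},x_t)$.

**Lemma 4.** *For every $j<J$,*

$$\mathbb E\sum_{t>k}\|b_t^{j+1}-b_t^j\|_{x_t}^2\le14\alpha^2nK2^{-j}. \tag{9}$$

*Moreover,*

$$\mathbb E\sum_{t>k}\Big[b_t^J(x_t,\ell_t)-\ell_t(h^*(x_t))\Big]\le(24+57G)\alpha n. \tag{10}$$

*Proof.* We proceed in four steps.

*Step (i): Exchange of inputs.* Draw a fresh $u_0\sim P$, and put $\mu_\tau=\mu(V_\tau,u_0)$. Write $\operatorname{avg}_i$ for the average over $i=0,\dots,k$.

Suppose $\tau,\tau'$ both precede round $t$. Then $x_t,u_1,\dots,u_k$ are i.i.d. and independent of $(V_\tau,V_{\tau'})$. We may replace $x_t$ by $u_0$ and use the symmetry of (8). Since $g_t$ is fixed, every bounded function $\psi$ satisfies

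$$\mathbb E\,\psi\big(\mu(V_\tau,x_t),\mu(V_{\tau'},x_t),x_t,\ell_t\big)=\mathbb E\operatorname{avg}_i\psi\big(\mu_\tau,\mu_{\tau'},u_i,g_t(u_i)\big). \tag{11}$$

On the right side, all rounds are evaluated at the same inputs.

*Step (ii): Slow movement.* Let $M_\tau$ be the supremum of $\operatorname{avg}_iW_{u_i}$ over mixtures on $V_\tau$. By (V2), it is nonincreasing in $\tau$, and it lies in $[0,\Lambda]$. For $\tau\le\tau'$, the midpoint of $\mu_\tau$ and $\mu_{\tau'}$ is a mixture on $V_\tau$. Hence (4) gives

$$\operatorname{avg}_i\rho_{u_i}(\mu_\tau,\mu_{\tau'})\le2\alpha^2+\tfrac12(M_\tau-M_{\tau'}).$$

Fix a level $j$. For each $t$, take any boundaries $\tau(t)\le\tau'(t)$ of cells in its block of level $j$, including the ends of the block. The decreases of $M$ over the blocks of this level sum to at most $\Lambda\le K\alpha^2$. Therefore

$$\sum_{t>k}\operatorname{avg}_i\rho_{u_i}(\mu_{\tau(t)},\mu_{\tau'(t)})\le2\alpha^2n+n2^{-j}\Lambda\le3\alpha^2nK2^{-j}. \tag{12}$$

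Take $\tau(t)=\tau_j(t)$ and $\tau'(t)=\tau_{j+1}(t)$. Then (3), (11) and (12) give (9).

*Step (iii): Accuracy at the end of a block.* Define $\phi_h(x,\ell)=|\ell(h(x))-\ell(h^*(x))|$. Let $B$ be a nonempty block that ends at $\tau$, and set

$$p(h)=\sum_{t\in B}\mathbb P_{x\sim P}\{\phi_h(x,g_t(x))>3\alpha\}.$$

We use Lemma 5 of the Appendix twice. First apply it to the pairs observed in $B$, with $s=\alpha$. By (V1), this gives $\mathbb E\sup_{h\in V_\tau}p(h)\le2D$.

Next draw independent uniform rounds $t_0,\dots,t_k\in B$, and apply it to the pairs $(u_i,g_{t_i}(u_i))$, with $s=3\alpha$. Moving the expectation over the $t_i$ inside the supremum gives

$$\mathbb E\sup_{h\in\mathcal H}\Big[\sum_{t\in B}\operatorname{avg}_i\mathbb I\{\phi_h(u_i,g_t(u_i))>5\alpha\}-3p(h)\Big]\le\frac{2D|B|}{k+1}\le2\alpha|B|.$$

Together these bounds yield

$$\mathbb E\sup_{h\in V_\tau}\sum_{t\in B}\operatorname{avg}_i\mathbb I\{\phi_h(u_i,g_t(u_i))>5\alpha\}\le6D+2\alpha|B|. \tag{13}$$

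*Step (iv): Accuracy in the current round.* Fix $\gamma\in\Gamma$ with $\gamma\ge8\alpha$, and take the level $j$ with $2^j=K\alpha/\gamma$. Let $e(t)$ be the end of the block of level $j$ that contains $t$. Then

$$\begin{aligned}
&\mathbb E\sum_{t>k}\operatorname{avg}_i\mu_{\tau_J(t)}\{h:\phi_h(u_i,g_t(u_i))>3\gamma\}\\
&\quad\overset{(a)}\le\frac{3\alpha n}\gamma+2\,\mathbb E\sum_{t>k}\operatorname{avg}_i\mu_{e(t)}\{h:\phi_h(u_i,g_t(u_i))>\gamma\}\\
&\quad\overset{(b)}\le\frac{3\alpha n}\gamma+\frac{12\alpha KD}\gamma+4\alpha n\ \overset{(c)}\le\ \frac{19\alpha n}\gamma .
\end{aligned}$$

(a) Use (2), with $r$ equal to the loss of $h^*$, and then (12).

(b) The mixture $\mu_{e(t)}$ is the same throughout a block and is supported on $V_{e(t)}$. Apply (13) to each of the $2^j$ blocks.

(c) Use (7) and $\gamma\le1$.

Every $\phi\in[0,1]$ satisfies

$$\phi\le24\alpha+\sum_{\gamma\in\Gamma,\ \gamma\ge8\alpha}3\gamma\,\mathbb I\{\phi>3\gamma\}.$$

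Summing over $\gamma$ and applying (11) proves (10). □

**Theorem 1.** *Let $\mathcal X,\mathcal Y,\mathcal L,\mathcal H$ be arbitrary. For every $n\ge2$ and every $a\in(0,1]$ with $d(a),L(a)<\infty$, there is a proper learner such that, for all $P$ and all rules,*

$$\mathbb ER_n\le C\Big(an\log^2n+\sqrt{(1+d(a))\,Q(a)\,n}\ \log^{7/2}n\Big).$$

*In particular, for $\{0,1\}$-valued losses with $1\le d,L<\infty$,*

$$\mathbb ER_n\le C\sqrt{dLn}\,\log^{7/2}n.$$

*Proof.* Assume (7) first. Let $m_t^j$ be the mixture played in round $t$ by $\mathcal A(B,V_{\tau_j(t)})$, where $B$ is the block of level $j$ that contains $t$. The learner plays $m_t^0$, and $m_t^J=b_t^J$. Define

$$\Phi_j=\sum_{t>k}\Big[m_t^j(x_t,\ell_t)+\lambda_j\|m_t^j-b_t^j\|_{x_t}^2\Big].$$

On the first half of a block of level $j$, we have $m_t^j=m_t^{j+1}$ and $b_t^j=b_t^{j+1}$. On the second half, (V3) shows that $m_t^{j+1}$ is the play of one of the at most $e^D$ experts. Apply Lemma 3, the inequality $\frac32(u+v)^2\le2u^2+6v^2$, and $\lambda_{j+1}=2\lambda_j$. This gives

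$$\Phi_j\le\Phi_{j+1}+6\lambda_j\sum_{t>k}\|b_t^{j+1}-b_t^j\|_{x_t}^2+\frac{13\cdot2^jD}{\lambda_j}.$$

By (9) and (7), $\mathbb E\Phi_j\le\mathbb E\Phi_{j+1}+97\alpha n$. Sum over $j$, apply (10), and add the first $k$ rounds. The expected loss of the learner exceeds that of $h^*$ by at most $CJ\alpha n$.

This holds for every fixed $h^*$. Passing to the best hypothesis in hindsight costs at most

$$\mathbb E\sup_h\sum_t\big[\mathbb E\,\ell_t(h(x_t))-\ell_t(h(x_t))\big]\le2\theta n+2\sqrt{2Dn}\le5\alpha n.$$

Here we used symmetrization for independent pairs, a $\theta$-cover, and the maximal inequality for $e^D$ Rademacher sums. Thus

$$\mathbb ER_n\le CJ\alpha n. \tag{14}$$

It remains to choose $\alpha$. Take the smallest power of two that is at least

$$C_1\Big(a\log n+\sqrt{(1+d(a))Q(a)/n}\ \log^{5/2}n\Big).$$

If $\alpha>1/8$, the theorem follows from $R_n\le n$. Otherwise, for large $C_1$, we have $\alpha\ge\max\{2a,n^{-1/2}\}$ and $Q(a)\le n$. Hence $G,J=O(\log n)$ and $\Lambda=O(Q(a)\log^3n)$, with constants independent of $C_1$. For large $C_1$ we also have $\theta\ge4a$.

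By Alon et al. (1997), a $[0,1]$-valued class has a $\theta$-cover in the maximum norm on $m$ points whose log-size is $O\big((1+d(\theta/4))\log^2(2m/\theta)\big)$. We can therefore take $D=O((1+d(a))\log^2n)$. Since $K\le2\Lambda/\alpha^2$, condition (7) holds for large $C_1$, and (14) gives the first claim. The second follows by taking $a=1/n$. □

For example, let $\mathcal Y$ be the unit ball of a Hilbert space, with losses $y\mapsto(1+\langle v,y\rangle)/2$ for $\|v\|\le1$. Then $L(\gamma)\le\gamma^{-2}$, so $Q\le2$. Every class of Hilbert-valued hypotheses whose loss class has pseudo-dimension $d\ge1$ has regret $\widetilde O(\sqrt{dn})$, whatever the dimension of the space.

## 4. Lower Bounds and Learnability

**Theorem 2.**

1. *For all $d,L\ge1$ there is a problem with $\{0,1\}$-valued losses and dimensions $d,L$ whose minimax regret is at least $\frac1{16}\sqrt{dLn}$ for every $n\ge dL$.*
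2. *Let $p>0$ and $q\ge2$. Every problem with $d(\gamma)=O(\gamma^{-p})$ and $L(\gamma)=O(\gamma^{-q})$ has minimax regret $\widetilde O(n^{1-1/(p+q)})$. Some such problem has minimax regret $\Omega(n^{1-1/(p+q)})$.*

*Proof.* Fix $\gamma\le1/2$. Let $\mathcal X=\{1,\dots,d\}$, let $\mathcal Y$ be the leaves of a complete binary tree of depth $L$, and let $\mathcal H=\mathcal Y^{\mathcal X}$. Order all nodes from left to right, placing each node between its two subtrees. Set $s_y(z)=1$ if the leaf $y$ is to the right of the internal node $z$, and $s_y(z)=-1$ otherwise. The losses are

$$\ell_{z,e}(y)=\tfrac12-\gamma\,e\,s_y(z),\qquad e\in\{\pm1\}.$$

At each input this is a class of $2^L$ thresholds. Its two dimensions are therefore $d$ and $L$ at scales up to $\gamma$, and zero at larger scales.

For each input $i$, the adversary draws a uniform leaf, reached by turns $\sigma_{i,1},\dots,\sigma_{i,L}\in\{\pm1\}$. It splits time into $L$ phases of length at most $2n/L$. In phase $j$ it sets $g_t(i)=\ell_{z,e}$, where $z$ is the $j$th node on the path and $e$ is an independent sign of mean $\beta\sigma_{i,j}$. Take $\beta=\frac14\sqrt{dL/n}$ and $P$ uniform. The hypothesis formed by the chosen leaves has expected loss $\frac12-\gamma\beta$ per round.

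During phase $j$, the only information about $\sigma_{i,j}$ comes from signs already seen at input $i$ in that phase. Their expected number is at most $2n/(dL)$. Each contributes at most $4\beta^2$ to the relative entropy between the two cases. By Pinsker's inequality, the total variation distance is at most $1/2$. The learner's expected loss is thus at least $\frac12-\gamma\beta/2$ per round, and

$$\mathbb ER_n\ge\frac\gamma8\sqrt{dLn}. \tag{15}$$

Taking $\gamma=1/2$ proves the first part.

The upper bound in the second part is Theorem 1 with $a=n^{-1/(p+q)}$. For the lower bound, take disjoint copies of the construction with $\gamma_i=2^{-i}$, $d_i=\lceil2^{ip}\rceil$ and $L_i=\lceil2^{iq}\rceil$, for $i\ge1$. Let $\mathcal H$ be the product of their hypothesis spaces, and let each loss equal $1/2$ on predictions from other copies. The dimensions have the required growth. Apply (15) to the largest $i$ with $d_iL_i\le n$. □

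Call $\mathcal L$ *symmetric* if $1-\ell\in\mathcal L$ whenever $\ell\in\mathcal L$. Examples include binary classification with adversarial items, absolute-loss prediction of binary outcomes, and linear losses from the dual unit ball of any normed space.

**Theorem 3.** *For symmetric $\mathcal L$, the following are equivalent.*

1. *$\mathcal H$ is hybrid learnable.*
2. *$\mathcal H$ is stochastically learnable and learnable at single inputs.*
3. *$d(\gamma)$ and $L(\gamma)$ are finite for every $\gamma>0$.*

*Proof.* We saw in Section 2 that 1 implies 2. Theorem 1 shows that 3 implies 1 along a suitable sequence of scales, provided the logarithm multiplying $a$ is controlled. To avoid any assumption on the growth of the dimensions, we use a direct consequence of the proof of Lemma 4.

Fix $\alpha$, and with it $K$ and $\theta$. Then $D=O(\log^2n)$ and $k=o(n)$. Consider all sequences of guesses $(c_B)$, one for each block, indexed by $\{1,\dots,\lfloor e^D\rfloor\}$. Each sequence defines an expert. In a cell starting at $\tau$, the expert plays $\mu(V,x_t)$, where $V$ is built from its guesses as $V_\tau$ was; it plays arbitrarily if a guess is invalid or $V$ is empty. There are at most $e^{2KD}$ experts, and one of them plays $b_t^J$. The EWF on these experts has regret $O(\sqrt{KDn})=o(n)$.

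By (10) and the symmetrization bound preceding (14), the regret against $\mathcal H$ is at most $CG\alpha n+o(n)$. Since $G\alpha\to0$ as $\alpha\to0$, condition 3 implies 1.

It remains to show that 2 implies 3. For a fair sign $\epsilon$, symmetry lets the adversary play $\frac12-\epsilon(\ell-\frac12)$. Any prediction independent of $\epsilon$ then has expected loss $1/2$.

If $L(\gamma)=\infty$, take a shattered tree of depth $n$ at some input, and follow a random path drawn in advance. Some $h$ has $\sum_t\epsilon_t(\ell_t(h(x))-r_t)\ge\gamma n$, while $\mathbb E\,\epsilon_t(r_t-\frac12)=0$. The expected regret is at least $\gamma n$.

If $d(\gamma)=\infty$, sample uniformly from $n^2$ shattered pairs and attach independent fair signs. The sampled pairs are distinct with probability at least $1/2$, and then the same calculation gives conditional regret at least $\gamma n$. In all other cases the conditional regret is nonnegative. Thus the stochastic regret is at least $\gamma n/2$. □

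## 5. Extensions

### 5.1. Learning without uniform convergence

For losses that are not symmetric, a class may be PAC learnable although $d(\gamma)$ is infinite. This happens in multiclass classification. The next theorem uses a batch learner as a black box, and its forecaster need not be proper.

A *policy* maps inputs to finitely supported distributions on $\mathcal Y$. By *PAC learnable* we mean that, for all $\varepsilon,\delta>0$, a bounded number of i.i.d. pairs suffices to find a policy of excess risk at most $\varepsilon$ over $\mathcal H$, with probability at least $1-\delta$.

**Theorem 4.** *Suppose that the class of all constant hypotheses has $L(\gamma)<\infty$ for every $\gamma>0$. Then any $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ is hybrid learnable if and only if it is PAC learnable.*

*Proof.* A hybrid learner yields a PAC learner by online-to-batch conversion, repetition and validation.

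For the converse, fix a power of two $\varepsilon\le1/8$. Apply Lemma 2 to the constant hypotheses with $\alpha=\varepsilon$. Choose an integer $\kappa>\Lambda/(3\varepsilon^2)$, and put $T=2^\kappa$. Split the rounds into $T/\varepsilon$ equal blocks, ignoring a bounded remainder. Let $\widehat\ell_b(\pi)$ be the average loss of a policy $\pi$ in block $b$, and let $\bar\ell_b(\pi)$ be its expectation for fixed $\pi$.

The learner keeps a growing pool of policies. After block $b$, it goes through a fixed finite $\varepsilon$-net, in $\ell_1$, of the distributions $w$ on blocks $1,\dots,b$. For each $w$, it samples past rounds independently, drawing a block from $w$ and then a uniform round. It trains the PAC learner on them and adds the output to the pool. In each block $b\ge2$, it runs a fresh EWF on the pool $\Pi_b$ available at the start of the block.

The final pool size depends only on $\varepsilon$ and $\kappa$, so the training samples can have a size independent of $n$. For large $n$, the following hold together with probability at least $1-2\varepsilon$.

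- Each output has excess risk at most $\varepsilon$ on the empirical distribution from which its sample was drawn.
- Each policy in the pool satisfies $|\widehat\ell_b(\pi)-\bar\ell_b(\pi)|\le\varepsilon$ for all $b$.

The second statement follows from Hoeffding's inequality, after conditioning on the boundedly many rounds used to train the policy. Work on this event, and fix any $h\in\mathcal H$.

For every distribution $w$ on the blocks before $b$, some $\pi\in\Pi_b$ has $\sum_sw_s(\widehat\ell_s(\pi)-\widehat\ell_s(h))\le2\varepsilon$. By the finite minimax theorem, some mixture $\pi_b$ of $\Pi_b$ satisfies

$$\widehat\ell_s(\pi_b)\le\widehat\ell_s(h)+2\varepsilon\qquad\text{for all }s<b.$$

Call $b\ge2$ *bad* if every member of $\Pi_b$ has loss above $\widehat\ell_b(h)+8\varepsilon$ in block $b$. Suppose that $b_1<\dots<b_T$ are bad. The pools are nested, so $\widehat\ell_{b_i}(\pi_{b_j})-\widehat\ell_{b_i}(h)$ exceeds $8\varepsilon$ for $j\le i$. It is at most $2\varepsilon$ for $j>i$.

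Label each dyadic interval of $\{1,\dots,T\}$ by the average of its policies $\pi_{b_j}$. Let $\pi,\pi'$ label the two halves of an interval, and let $i$ be the last index of the left half. Their empirical losses in block $b_i$ differ by more than $6\varepsilon$, so their expected losses differ by more than $4\varepsilon$. Therefore

$$\mathbb E_{x\sim P}\|\pi(x)-\pi'(x)\|_x>4\varepsilon. \tag{16}$$

By (1) and Jensen's inequality, the expectation of $\rho_x-\varepsilon^2$ is at least $3\varepsilon^2$ at every internal node. Iterating (4) down this tree gives $\Lambda\ge3\varepsilon^2\kappa$, a contradiction.

So, for every $h$, at most $T$ blocks are bad or first. They cost at most $\varepsilon n$. The other blocks cost $8\varepsilon n+o(n)$, and the exceptional event costs $2\varepsilon n$. Since $\varepsilon$ is arbitrary, the minimax regret is $o(n)$. □

For the multiclass zero-one loss, the constant hypotheses have Littlestone dimension at most $1$, however many labels there are. Multiclass PAC learnability is equivalent to finite DS dimension (Brukhim et al., 2022). We obtain the following.

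**Corollary 1.** *A multiclass hypothesis space, with an arbitrary label set, is hybrid learnable if and only if its DS dimension is finite.*

The proof also covers independent inputs whose laws have density at most $1/\sigma$ with respect to a common $P$. The right side of (16) becomes $4\sigma\varepsilon$, and Lemma 2 is used with $\alpha\le\sigma\varepsilon$ and $\kappa>\Lambda/(3\alpha^2)$. Thus the separation sought by Raman et al. (2024) does not exist for labels that depend only on the current input.

### 5.2. The role of the assumptions

**Proposition 1.**

1. *There is a problem with $d=L=1$ whose minimax regret is at least $n/4$ if the rules may depend on past inputs.*
2. *For a loss family that is not symmetric, a class can be stochastically learnable and learnable at single inputs without being hybrid learnable.*

*Proof.* The first example adapts that of Raman et al. (2024). Use the multiclass zero-one loss and $\mathcal X=\mathbb N$. For each sequence $s=((x_1,e_1),\dots,(x_r,e_r))$ of distinct inputs with attached bits, let $h_s(x_i)$ be the prefix $s_{\le i}$. Elsewhere, let $h_s$ output a label used by no other hypothesis.

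A labeled example of the latter kind fits only one hypothesis. If two prefix examples fit a common hypothesis, then every hypothesis that fits the longer also fits the shorter. No pair is shattered, so $d=L=1$.

Take $P$ uniform on $2n^2$ inputs. In round $t$, use the label $((x_1,e_1),\dots,(x_t,e_t))$, with a fresh fair bit $e_t$. The learner makes at least $n/2$ mistakes in expectation. With probability at least $3/4$ the inputs are distinct, and then some hypothesis makes no mistake.

The second example uses secret sharing (Shamir, 1979). Predictions are pairs $(p,v)$ and triples $(p,v,c)$, with $p$ prime and $v,c\in\{0,\dots,p-1\}$. Losses are indexed by $(p,z,s,e)$, with $1\le z<p$, $0\le s<p$ and $e\in\{0,1\}$. A pair has loss $0$ if its prime matches and $\mathbb I\{z\le v\}=e$. A triple has loss $0$ if, in addition, $s\equiv v+cz\pmod p$. All other losses are $1$. The hypotheses are the maps $x\mapsto(p,v,c(x))$ on $\mathbb N$, with $c(\cdot)$ arbitrary.

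The constant pairs do at least as well as these hypotheses, and their loss class has VC-dimension at most $2$. This gives stochastic learnability. Two distinct points $(z,s)$ determine at most one $(v,c)$, so $L\le2$. Theorem 1, applied on each one-point input space, gives learnability at single inputs.

Now take $p>2^n$, draw $v$ uniformly from $\{0,\dots,2^n-1\}$, and draw all $c(x)$ independently and uniformly. Let $z_t,e_t$ be the queries and answers of a binary search for $v$. Set

$$g_t(x)=\big(p,\ z_t,\ (v+c(x)z_t)\bmod p,\ e_t\big).$$

Some hypothesis has zero loss. For $P$ uniform on $n^2$ inputs, the inputs are distinct with probability at least $1/2$. In that case the observed third coordinates are independent of $v$, and the learner's expected loss is at least $1/2$ in every round. □

## 6. Related Works

Table 1 compares the bounds for classification. With two predictions, $L\le1$, and Theorem 1 recovers the rate of Lazaric and Munos up to logarithms.

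| Result | Stochastic part | Adversarial part | Regret, up to logarithms |
|---|---|---|---|
| Empirical risk minimization | user, item, label | none | $\sqrt{dn}$ |
| Lazaric & Munos (2012) | user, item | label | $\sqrt{dn}$ |
| **Theorem 1** | user | item, label | $\sqrt{dLn}$ |
| Ben-David et al. (2009) | none | user, item, label | $\sqrt{\mathrm{Ldim}\cdot n}$ |

*Table 1: $d$ and $\mathrm{Ldim}$ are measured on user–item pairs, and $L$ on the items of one user.*

The work on scalar predictions gives stronger guarantees within its scope. It allows adaptive labels, and it includes oracle-efficient algorithms (Buzaglo & Hazan, 2026) and tight sequential covers (Wu & Szpankowski, 2026). By Proposition 1, no argument that tolerates adaptive outputs can yield Theorem 1. For infinite label sets, Raman et al. (2024) give a sufficient condition in terms of metric entropy. As they note, it already fails for the constant hypotheses.

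Blanchard & Kpotufe (2025) and Blanchard et al. (2026) approach the question of Lazaric and Munos from the input side. Their adversary chooses the law of each instance from a prescribed family. In our setting the law of a single example is unrestricted. The restriction is that the laws are fixed in advance and share one unknown marginal.

Several ingredients come from earlier work.

- Recursion over dyadic time blocks, with covers of past data, is the idea behind the R-Cover algorithm of Blanchard (2025).
- Potentials defined by optimizing over martingales go back to Pisier (1975). They are used in online learning by Srebro et al. (2011) and Foster et al. (2018).
- Bounding the growth of a pool of best responses through threshold patterns follows Assos et al. (2023).
- Preservation of finite sequential dimension under averaging, which underlies (16), is studied by Anderson & Benedikt (2025).

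The new step is the use of (8) in Lemma 4. It transfers a bound that holds at one repeated input to a stream in which no input need repeat.

## 7. Conclusions

For symmetric losses, a stochastically learnable problem remains learnable under adversarial outputs fixed in advance exactly when it is learnable at single inputs. If the loss family itself has finite sequential dimension, every PAC learnable class is hybrid learnable. In the worst case, the two dimensions multiply in the regret. The following questions remain open.

- **Individual classes.** Theorem 2 proves optimality among problems with given dimensions. A particular problem may be easier: with one input, the factor $\sqrt d$ is unnecessary. We do not determine the rate of each class, or the best logarithmic factors.
- **Limited adaptivity.** The adversary of Proposition 1 remembers every past input. It would be useful to know how much dependence on the past can be tolerated, especially in repeated games.
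- **Computation.** Algorithm 1 is not efficient. One may ask whether a batch optimization oracle and a single-input online learner together suffice for regret $\widetilde O(\sqrt{dLn})$.

## Appendix A. A Two-Sample Inequality

We use $D$ and $\phi_h$ as in Section 3.3. The proof is the classical double-sample argument.

**Lemma 5.** *Let $\xi_1,\dots,\xi_w$ be independent random pairs in $\mathcal X\times\mathcal L$, with $w\le n$, and let $\xi'_1,\dots,\xi'_w$ be an independent copy. For every $s\ge0$,*

$$\mathbb E\sup_h\Big[\sum_t\mathbb I\{\phi_h(\xi'_t)>s+2\alpha\}-3\sum_t\mathbb I\{\phi_h(\xi_t)>s\}\Big]\le2D.$$

*The same bound holds if either sum is replaced by its expectation.*

*Proof.* Swapping $\xi_t$ and $\xi'_t$ by independent fair coins preserves the joint law. Condition on the points before the swaps. The vectors of values of $\phi_h$ on these points have an $\alpha$-cover of size at most $e^D$. Threshold its members at $s+\alpha$. For each $h$, one of the resulting binary vectors $(e_t,e'_t)_t$ lies coordinatewise between $\mathbb I\{\phi_h>s+2\alpha\}$ and $\mathbb I\{\phi_h>s\}$.

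The $t$th term is then at most a variable $Z_t$ that equals $e'_t-3e_t$ or $e_t-3e'_t$, each with probability $1/2$. Since $(e^{1/2}+e^{-3/2})/2<1$, we have $\mathbb E\,e^{Z_t/2}\le1$ in every case. The $Z_t$ are independent, so the expected maximum of $\sum_tZ_t$ over $e^D$ vectors is at most $2D$. The last claim is Jensen's inequality. □

## References

Alon, N., Ben-David, S., Cesa-Bianchi, N., & Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 44, 615–631.

Anderson, A., & Benedikt, M. (2025). From learnable objects to learnable random objects. arXiv:2504.00847.

Assos, A., Attias, I., Dagan, Y., Daskalakis, C., & Fishelson, M. (2023). Online learning and solving infinite games with an ERM oracle. In *COLT*.

Ben-David, S., Pál, D., & Shalev-Shwartz, S. (2009). Agnostic online learning. In *COLT*.

Blanchard, M. (2025). Agnostic smoothed online learning. In *STOC*.

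Blanchard, M., & Kpotufe, S. (2025). Distributionally-constrained adversaries in online learning. arXiv:2506.10293.

Blanchard, M., Shetty, A., & Rakhlin, A. (2026). Characterizing online and private learnability under distributional constraints via generalized smoothness. arXiv:2602.20585.

Brukhim, N., Carmon, D., Dinur, I., Moran, S., & Yehudayoff, A. (2022). A characterization of multiclass learnability. In *FOCS*.

Buzaglo, G., & Hazan, E. (2026). Oracle-efficient online classification with stochastic inputs and adversarial outputs. arXiv:2609.33760.

Cesa-Bianchi, N., Mansour, Y., & Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 321–352.

Foster, D. J., Rakhlin, A., & Sridharan, K. (2018). Online learning: Sufficient statistics and the Burkholder method. In *COLT*.

Lazaric, A., & Munos, R. (2012). Learning with stochastic inputs and adversarial outputs. *Journal of Computer and System Sciences*, 78, 1516–1537.

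Pisier, G. (1975). Martingales with values in uniformly convex spaces. *Israel Journal of Mathematics*, 20, 326–350.

Rakhlin, A., Sridharan, K., & Tewari, A. (2011). Online learning: Stochastic and constrained adversaries. arXiv:1104.5070.

Rakhlin, A., Sridharan, K., & Tewari, A. (2015). Online learning via sequential complexities. *Journal of Machine Learning Research*, 16, 155–186.

Raman, V., Subedi, U., & Tewari, A. (2024). Smoothed online classification can be harder than batch classification. arXiv:2405.15424.

Shamir, A. (1979). How to share a secret. *Communications of the ACM*, 22, 612–613.

Srebro, N., Sridharan, K., & Tewari, A. (2011). On the universality of online mirror descent. In *NIPS*.

Wu, C., Heidari, M., Grama, A., & Szpankowski, W. (2023). Expected worst case regret via stochastic sequential covering. *Transactions on Machine Learning Research*.

Wu, C., Sima, J., & Szpankowski, W. (2024). Oracle-efficient hybrid online learning with unknown distribution. In *COLT*.

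Wu, C., & Szpankowski, W. (2026). Tight stochastic sequential covers for general VC classes with unknown i.i.d. features. arXiv:2611.00788.
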